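# Half the Dimension Suffices: Unbiased Reference Actions for Action-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Frank-Wolfe policy optimization trains an actor by regression onto reference actions, each computed from one gradient of the critic. The expected regression step depends only on the mean of the label. We therefore ask how many critic queries a randomized reference action needs if its mean is to be the greedy feasible action. For smooth strongly concave critics on any $N$-dimensional compact convex set, the answer is exactly $\lfloor N/2\rfloor+1$. Here a query is a gradient or a Hessian-vector product, and the budget must hold on every run. With gradients alone, the same budget gives arbitrarily small bias, and one more gradient gives zero bias. Below the threshold the bias is bounded away from zero, whatever the variance. For $k<N/2$ queries we give an explicit lower bound whose exponential rate is optimal on quadratic critics.

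## 1 Introduction

In action-constrained reinforcement learning (RL), every executed action must lie in a given feasible set, which may express torque limits or link capacities. A projection layer at the output of the actor enforces the constraint (Pham et al., 2018), but it can also annihilate the policy gradient. Lin et al. (2021) avoid this with Neural Frank-Wolfe Policy Optimization (NFWPO). At each sampled state, NFWPO queries one gradient of the critic, moves the current action toward the resulting Frank-Wolfe vertex, and regresses the actor onto this *reference action*.

When states share parameters, the choice of reference action determines what is learned. Consider a toy problem with feasible set $[0,1]$, critic $Q(s,a)=-(a-b_s)^2$ with $b_s$ uniform on $[0,1/2]$, and an actor that outputs one constant $\theta$. The Frank-Wolfe vertex at $\theta$ is $\mathbf 1\{b_s>\theta\}$. The expected NFWPO step thus vanishes when $\theta=\Pr(b_s>\theta)$, that is, at $\theta=1/3$. The best constant is $1/4$.

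The error disappears if the gradient is queried at a uniformly random action $a$. The vertex is then $\mathbf 1\{b_s>a\}$, and its mean is exactly $b_s$. The same holds for every strictly concave critic on an interval: one gradient cannot locate the greedy action, but it can estimate it without bias. This suggests a question.

> *How many critic queries per state does an unbiased reference action need in dimension $N$?*

We count queries in the worst case, since the states of a mini-batch are processed together. It is not evident that any finite number suffices, because iterative methods reach the maximizer of a general critic only in the limit.

**Contributions.** We answer the question for smooth strongly concave critics.

- We show that, up to a step size, unbiasedness is necessary and sufficient for regression to have the stationary points of the least-squares fit to the greedy policy under every actor (Proposition 1).
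- We construct an unbiased reference action from $\lfloor N/2\rfloor+1$ non-adaptive queries at feasible actions. With gradients alone, $\lfloor N/2\rfloor+2$ queries suffice (Proposition 2), and $O(N)$ queries also make the output bounded (Proposition 3).
- We prove that $\lfloor N/2\rfloor$ adaptive queries never suffice, and we quantify the unavoidable bias (Proposition 4).

The results concern query complexity. The constants in our estimators grow quickly with $N$, and we make no claim of practical speed.

## 2 Preliminaries

We consider a Markov decision process in which each state $s$ has a compact convex feasible set $\mathcal C(s)$. Fix a state and a critic $Q$, and write $\mathcal C=\mathcal C(s)$ and $q=Q(s,\cdot)$. After passing to the affine hull and translating, $\mathcal C\subset\mathbb R^N$ has diameter $D$ and contains the ball $\mathbb B(0,r)$, where $N\ge1$ and $r>0$.

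**Regularity assumptions.** Fix $0<\mu<L$, $L_2>0$ and $G\ge LD$. Let $\mathcal F$ be the class of functions that are $C^2$ near $\mathcal C$ and satisfy the following on $\mathcal C$.

**(A1)** $\mu I\preceq-\nabla^2q\preceq LI$.

**(A2)** $\nabla^2q$ is $L_2$-Lipschitz, $\|\nabla q\|\le G$, and $|q|\le GD$.

For example, in a finite-state problem with smooth strongly concave rewards and transitions affine in the action, the action-value functions of all policies lie in such a class. The *greedy action* is $a^*=a^*(q)=\arg\max_{a\in\mathcal C}q(a)$.

**Notations.** We write $\Pi$ for the Euclidean projection onto $\mathcal C$, $u'$ for the Jacobian of a map $u$, $\operatorname{adj}$ for the adjugate, and $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The volume or cardinality of a set is $|\cdot|$. We put
$$m=\lfloor N/2\rfloor,\qquad \kappa=L/\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
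The letter $K$ denotes constants that depend only on $N,r,D,\mu,L,L_2,G$ and may change from line to line.

### 2.1 Regression onto Reference Actions

Given a batch $\mathcal B$ of states and reference actions $\tilde a_s$, a differentiable actor $\pi(\cdot;\theta)$ takes the step
$$\theta\leftarrow\theta+\beta\sum_{s\in\mathcal B}\Big(\frac{\partial\pi(s;\theta)}{\partial\theta}\Big)^{\!\top}\big(\tilde a_s-\pi(s;\theta)\big).\tag{1}$$
NFWPO uses $\tilde a_s=a+\alpha(c-a)$, where $a=\Pi\pi(s;\theta)$ and $c$ maximizes $\langle c,\nabla q(a)\rangle$ over $\mathcal C$.

### 2.2 Critic Queries

A *gradient query* at $a\in\mathcal C$ returns $q(a)$ and $\nabla q(a)$. A *product query* returns $\nabla^2q(a)x$ for a chosen vector $x$, at an action $a$ where a gradient query has already been made. The two have comparable cost under automatic differentiation.

**Definition 1.** A *$k$-query rule* is a measurable, randomized, possibly adaptive procedure that makes at most $k$ queries on every run and returns $X\in\mathbb R^N$ with $\sup_{q\in\mathcal F}\mathbb E\|X\|<\infty$. It knows $\mathcal C$ and the constants of $\mathcal F$. Its *bias* is $\sup_{q\in\mathcal F}\|\mathbb EX-a^*(q)\|$.

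The output need not be feasible, since it is a regression label and is never executed.

## 3 Unbiased Reference Actions

We first explain why unbiasedness is the relevant property. We then give the construction and the matching lower bound.

### 3.1 What Regression Requires

Suppose that when the actor outputs $y$, the reference action is produced by a $k$-query rule with mean $\bar a(y,q)$.

**Proposition 1.** *The following are equivalent.*

*(a) For every batch of states with critics $q_s\in\mathcal F$ and every differentiable actor, the expected step (1) vanishes exactly at the stationary points of $\sum_s\|\pi(s;\theta)-a^*(q_s)\|^2$.*

*(b) There is a constant $\alpha\ne0$ such that $\bar a(y,q)=y+\alpha(a^*(q)-y)$ for all $y$ and $q$.*

**Proof.** Substitution in (1) shows that (b) implies (a). For the converse, take two states with critics $q_1,q_2$ and the actor $\pi(s_i;\theta)=y_i+\theta w_i$ at $\theta=0$. Put $F_i=\bar a(y_i,q_i)-y_i$ and $E_i=a^*(q_i)-y_i$. Since $w_1,w_2$ are arbitrary, $(F_1,F_2)$ and $(E_1,E_2)$ have the same orthogonal complement. Fix $(y_1,q_1)$ with $E_1\ne0$. Then $(F_1,F_2)=\alpha(E_1,E_2)$ with $\alpha\neq0$, and $\alpha$ is determined by the first state alone. ∎

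Under (b), running the rule at $y=0$ and dividing by $\alpha$ gives an unbiased rule. Conversely, an unbiased $X$ gives the reference action $y+\alpha(X-y)$. Property (a) is therefore attainable with $k$ queries if and only if an unbiased $k$-query rule exists.

### 3.2 A Rule With $\lfloor N/2\rfloor+1$ Queries

The construction has two ingredients.

**An integral formula for the greedy action.** Define
$$f(a)=a+\nabla q(a)/L,\qquad v(z)=z-f(\Pi z),\qquad H(z)=\nabla^2q(\Pi z).$$
Let $R=D+G/L$ and $U=\mathbb B(0,2R)$. Let $\chi(z)=\min\{1,\max\{0,2-\|z\|/R\}\}$ and $\psi(z)=\chi(z)\Pi z$. With $\sigma_N$ the area of the unit sphere ($\sigma_1=2$), set
$$P_z(H)=-\frac{\psi'(z)\,\operatorname{adj}\!\big(I-(I+H/L)\Pi'(z)\big)\,v(z)}{\sigma_N\|v(z)\|^N},\qquad H\in\mathbb S^N.\tag{2}$$
For almost every $z$, this is a vector-valued polynomial in $H$ of degree at most $N-1\le2m$. Its coefficients are known after one gradient query at $\Pi z$, and they are bounded by $K\|v(z)\|^{1-N}$.

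**Lemma 1.** *For $q\in\mathcal F$, the point $z^*=f(a^*)$ satisfies $\kappa^{-1}\|z-z^*\|\le\|v(z)\|\le2\|z-z^*\|$ for all $z$, and*
$$a^*=\int_UP_z(H(z))\,dz.$$

**Two degrees from each product.** Because the Hessian is symmetric, one product query can account for two degrees of a polynomial.

**Lemma 2.** *There are a finite set $\Gamma$, exponents $d_{\omega i}\in\{0,1,2\}$ and linear functionals $c_\omega$, for $\omega\in\Gamma$ and $1\le i\le m$, that depend only on $N$ and $r$ and have the following property. For each $a\in\mathcal C$ there are vectors $u_{\omega i},x_{\omega i}$, affine in $a$, with $\|u_{\omega i}\|\le K$ and $a+x_{\omega i}\in\mathcal C$, such that every polynomial $P$ of degree at most $2m$ on $\mathbb S^N$ satisfies*
$$P(H)=\sum_{\omega\in\Gamma}c_\omega(P)\prod_{i=1}^m\big(u_{\omega i}^\top Hx_{\omega i}\big)^{d_{\omega i}}.$$

Algorithm 1 samples the integral and the sum, applying $c_\omega$ coordinatewise. On the null event that (2) is undefined, it returns $0$.

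> **Algorithm 1: Unbiased reference action**
>
> 1. Draw $z$ uniformly from $U$ and $\omega$ uniformly from $\Gamma$. Set $a=\Pi z$.
> 2. Query $\nabla q(a)$ and form $P_z$.
> 3. Query $\nabla^2q(a)x_{\omega i}$ for $i=1,\dots,m$. Set $Y=\prod_i(u_{\omega i}^\top\nabla^2q(a)x_{\omega i})^{d_{\omega i}}$.
> 4. Return $X=|U|\,|\Gamma|\,c_\omega(P_z)\,Y$.

**Proposition 2.** *Under (A1)-(A2):*

*(i) Algorithm 1 is an unbiased rule with $\lfloor N/2\rfloor+1$ queries.*

*(ii) For every $\varepsilon>0$, some rule with $\lfloor N/2\rfloor+1$ gradient queries has bias at most $\varepsilon$.*

*(iii) Some rule with $\lfloor N/2\rfloor+2$ gradient queries is unbiased.*

*All three rules are non-adaptive. For each $1\le p<N/(N-1)$, their $p$-th moments are bounded uniformly in $q$ and $\varepsilon$.*

These rules may have infinite variance. A constant factor more queries, chosen adaptively, removes the tails.

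**Proposition 3.** *Some unbiased rule with $2N+\lfloor N/2\rfloor+4$ gradient queries satisfies $\|X\|\le K$ almost surely for every $q\in\mathcal F$.*

Lemmas 1-2 and Propositions 2-3 are proved in Appendix A.

**Remark 1.** The Jacobian of the projection in (2) is evaluated at a random point unrelated to the actor's output. Nothing is backpropagated through it, so it does not reintroduce the zero-gradient problem.

### 3.3 Fewer Queries Do Not Suffice

**Proposition 4.** *Fix any $\mathcal C$ and $\mathcal F$ as in Section 2.*

*(i) There is $\delta>0$ such that every rule with at most $N/2$ queries has bias at least $\delta$.*

*(ii) If $k<N/2$, every $k$-query rule has bias at least*
$$\frac r\kappa\cdot\frac{\rho^{2k+1}}{(2k+2)^5},$$
*already on the quadratic critics with $\nabla q(a^*)=0$.*

The proof is in Appendix B. We index critics by a matrix $M\in\mathbb S^n$ so that each query reveals at most one product of $M$ with a vector. If $2k<n$, the determinant of the matrix of partial derivatives in $M$ annihilates the mean output of every rule. Cayley's identity shows that it does not annihilate the greedy action.

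Together, Propositions 2 and 4 give the threshold: **an unbiased $k$-query rule exists if and only if $k>N/2$.** With gradient queries alone, the infimum of the bias is zero if and only if $k>N/2$.

**Remark 2.** The rate $\rho^{2k}$ is optimal for the critics in (ii), which satisfy $a^*=(-\nabla^2q)^{-1}\nabla q(0)$. For $k\geq1$, Chebyshev approximation gives a polynomial $p$ of degree $2k-2$ with $|1-tp(t)|\le2\rho^{2k-1}$ on $[\mu,L]$. The proof of Lemma 2 works with $k-1$ in place of $m$. Hence $k$ queries estimate $p(-\nabla^2q)\nabla q(0)$ without bias, and this vector is within $2D\rho^{2k-1}$ of $a^*$.

**Remark 3.** The same threshold holds for the greedy value $q(a^*)$, which is the quantity needed in a Bellman optimality backup. For the upper bounds, take $\psi(z)=\chi(z)q(\Pi z)$. Its derivative is bounded and is known after the gradient query at $\Pi z$, so the proofs are unchanged. The lower bound is included in Appendix B.2.

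## 4 Consequences for the Actor

**Above the threshold.** A bounded unbiased label lets a projected actor learn the greedy policy, even from outputs at which the projection has zero derivative. The query budget per state does not depend on the target accuracy.

Fix a critic for which the constants of Section 2 are the same at all states. Let $\pi(s;\theta)=\Phi(s)\theta$ with $\|\Phi(s)\|\le1$, and write $\hat\pi(s;\theta)=\Pi_{\mathcal C(s)}\pi(s;\theta)$ for the executed action. Draw i.i.d. states $s_t$, compute $X_t$ by Proposition 3, and update
$$\theta_{t+1}=\theta_t+\beta\,\Phi(s_t)^\top\big(X_t-\hat\pi(s_t;\theta_t)\big).$$
This is (1) with reference action $\pi+X_t-\hat\pi$. The update and its analysis follow GLM-tron (Kakade et al., 2011; see also Blondel, 2019). What is new is the label. Let $K_0$ bound the distance from $X_t$ to every point of $\mathcal C(s_t)$.

**Corollary 1.** *Suppose that $\hat\pi(s;\theta^*)=a^*(q_s)$ for all $s$ and that $\|\theta_0-\theta^*\|\le\Theta$. With $\beta=\Theta/(K_0\sqrt T)$,*
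$$\frac1T\sum_{t<T}\mathbb E\|\hat\pi(s_t;\theta_t)-a^*(q_{s_t})\|^2\le\frac{\Theta K_0}{\sqrt T}.$$

**Proof.** Projections satisfy $\langle\Pi y-\Pi \tilde y,y-\tilde y\rangle\ge\|\Pi y-\Pi \tilde y\|^2$. Since $X_t$ is conditionally unbiased,
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\beta\,\mathbb E\|\hat\pi(s_t;\theta_t)-a^*(q_{s_t})\|^2+\beta^2K_0^2.$$
Summing over $t$ gives the claim. ∎

**Below the threshold.** The obstruction applies to more than regression.

**Corollary 2.** *There are two distributions on $\mathcal F$ with different values of $\mathbb E\,a^*(q)$ such that every procedure with at most $N/2$ queries has the same transcript law under both.*

The proof is in Appendix B.2. Consider a learner that handles fresh states one at a time and observes each only through at most $N/2$ critic queries. By induction, its whole history has the same law under both distributions. It therefore cannot consistently estimate even the best constant fit to the greedy policy, however many states it samples.

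## 5 Related Work

The first relevant line of work concerns action constraints. Lin et al. (2021) introduced the reference actions studied here and proved convergence for tabular policies. Kasaura et al. (2023) compared NFWPO experimentally with projection layers and other output maps. Li et al. (2026) study the passage from state-wise updates to parametric policies in offline RL. Our question differs in that it ranges over all possible reference actions.

The second line concerns unbiased estimation of optimizers. Randomly truncating a convergent iteration can remove its bias at finite expected cost, but the cost of a run is then unbounded (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). The closest work is that of Asi et al. (2021), who build nearly unbiased estimators of a strongly convex minimizer from stochastic gradients, and an exactly unbiased one with the help of an exact oracle. Their guarantee for the latter is on expected cost. To our knowledge, no earlier result gives exact unbiasedness on $\mathcal F$ under a finite worst-case budget.

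The third line concerns oracle lower bounds for quadratics. The deterministic theory is classical (Nemirovski and Yudin, 1983). For randomized methods, see Simchowitz (2018) and Braverman et al. (2020). Dereziński et al. (2026) and Shamir (2026) obtain the optimal order $\sqrt\kappa\log(1/\varepsilon)$ in dimensions at least quadratic in the number of queries. These results bound the error of the output, which does not bound its bias. Proposition 4(ii) bounds the bias, and hence also the expected error, already in dimension $2k+1$. Augustino et al. (2026) prove quantum lower bounds by a Fourier-rank method, and our Lemma 3 is a rank restriction in a similar spirit.

Several of our tools are borrowed. The map $v$ is the normal map of Robinson (1992), and Lemma 1 is a relative of Kronecker's integral for the degree. Lemma 2 extends the degree doubling of Lanczos quadrature (Golub and Meurant, 2010) from forms $x^\top p(H)x$ to arbitrary polynomials in the entries of $H$. Proposition 2(iii) applies randomized telescoping to finite differences. Proposition 3 combines the chord method of Shamanskii (1967) with a backward kernel as in Del Moral et al. (2006). The Gaussian conditioning in Lemma 3 is as in Simchowitz et al. (2018).

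## 6 Conclusion

A reference action can have the greedy action as its mean exactly when it may query the critic more than $N/2$ times. In particular, the one-gradient budget of NFWPO suffices only for scalar actions. Two questions remain open. We have not determined in general whether $\lfloor N/2\rfloor+1$ gradient queries attain their infimal bias of zero. We also do not know the smallest budget that permits zero bias with finite variance, which lies between $\lfloor N/2\rfloor+1$ and $\lfloor5N/2\rfloor+4$.

## A Proofs of the Upper Bounds

Throughout this appendix, $o_0=0$ and $o_j=re_j$ for $1\le j\le N$, where the $e_j$ are the standard basis vectors. These points lie in $\mathcal C$.

### A.1 Proof of Lemma 1

By (A1) and the convexity of $\mathcal C$, the map $f$ is a $(1-1/\kappa)$-contraction on $\mathcal C$. So is $f\circ\Pi$ on $\mathbb R^N$. Hence $v$ is a bijection of $\mathbb R^N$ by Banach's fixed point theorem, and
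$$\kappa^{-1}\|z-\tilde z\|\le\|v(z)-v(\tilde z)\|\le2\|z-\tilde z\|.$$
The optimality condition for $a^*$ reads $\Pi f(a^*)=a^*$, so $v(z^*)=0$. This gives the stated inequalities. Since $f(\mathcal C)\subset\mathbb B(0,R)$, we also have $\psi(z^*)=a^*$.

The projection is differentiable almost everywhere, and at such points
$$v'(z)=I-(I+H(z)/L)\Pi'(z).$$
The subtracted matrix has norm less than one, so $\det v'(z)>0$.

The map $u=\psi\circ v^{-1}$ is Lipschitz and compactly supported. Integrating its derivative along almost every ray from the origin, and averaging over directions, gives
$$a^*=u(0)=-\frac1{\sigma_N}\int\frac{u'(y)\,y}{\|y\|^N}\,dy.$$
Make the bi-Lipschitz substitution $y=v(z)$. Almost everywhere,
$$u'(v(z))\det v'(z)=\psi'(z)\operatorname{adj}v'(z).$$
The integrand becomes $P_z(H(z))$, which vanishes outside $U$. ∎

### A.2 Proof of Lemma 2

Let $O=\{(o_i+o_j)/2:0\le i,j\le N\}\subset\mathcal C$. For $o\in O$, put $\xi_o=(o-a)^\top H(o-a)$. With $y_j=o_j-a$, the symmetry of $H$ gives
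$$y_i^\top Hy_j=2\xi_{(o_i+o_j)/2}-\tfrac12(\xi_{o_i}+\xi_{o_j}).$$
Since $e_j=(y_j-y_0)/r$, every entry of $H$ is a linear combination of the $\xi_o$, with coefficients independent of $a$. Substituting these expressions writes $P$ as a combination of monomials of degree at most $2m$ in the $\xi_o$.

Split each monomial into $m$ groups of at most two factors. A group with zero or one factor already has the required form. For a group with two factors, use the identity
$$\xi_o\xi_{\tilde o}=\tfrac34\xi_o^2-(\xi_o-\xi_{\tilde o})^2+\tfrac14(\xi_o-2\xi_{\tilde o})^2.$$
Put $y=o-a$ and $\tilde y=\tilde o-a$. For $\tau\in\{0,1,2\}$, symmetry gives $\xi_o-\tau\xi_{\tilde o}=u^\top Hx$, where
$$u=(1+\sqrt\tau)(y-\sqrt\tau\,\tilde y),\qquad x=\frac{y+\sqrt\tau\,\tilde y}{1+\sqrt\tau}.$$
The point $a+x$ is a convex combination of $o$ and $\tilde o$, so it is feasible. Multiplying out the groups gives the representation. The set $\Gamma$ indexes a monomial together with a choice of $\tau$ for each of its two-factor groups. ∎

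### A.3 Proof of Proposition 2

**For (i).** Lemma 2 gives $\mathbb E[X\mid z]=|U|P_z(H(z))$. Since $|Y|\le K$, Lemma 1 gives
$$\|X\|\le K\|v(z)\|^{1-N}\le K\|z-z^*\|^{1-N}.\tag{3}$$
This yields the moment bounds, and the integral formula yields $\mathbb EX=a^*$.

If $m=0$, no product query is made, and (ii) and (iii) follow as well. Assume now that $m\ge1$.

**For (ii).** For $h\in(0,1]^m$, define
$$Y(h)=\prod_{i=1}^m\left(u_{\omega i}^\top\frac{\nabla q(a+h_ix_{\omega i})-\nabla q(a)}{h_i}\right)^{d_{\omega i}}.$$
All query points are feasible. By (A1)-(A2), we have $|Y(h)|\le K$ and $|Y(h)-Y|\le K\max_ih_i$. Replacing $Y$ by $Y(h)$ in Algorithm 1 uses $m+1$ gradients, preserves (3), and gives bias at most $K\max_ih_i$.

**For (iii).** Let $h^{(0)}=(1,\dots,1)$. Obtain $h^{(j)}$ from $h^{(j-1)}$ by halving one coordinate, taking the coordinates in cyclic order. Put $\Delta_0=Y(h^{(0)})$ and $\Delta_j=Y(h^{(j)})-Y(h^{(j-1)})$ for $j\ge1$. Then
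$$|\Delta_j|\le K2^{-j/m},\qquad\sum_{j\ge0}\Delta_j=Y.$$
Draw $J$ with $\Pr(J=j)=p_j=(1-2^{-1/m})2^{-j/m}$, and set $\hat Y=\Delta_J/p_J$. Then $|\hat Y|\le K$ and $\mathbb E[\hat Y\mid z,\omega]=Y$.

Consecutive vectors $h^{(j)}$ differ in only one coordinate. So $\hat Y$ needs gradients at no more than $m+2$ points, including $a$. Replacing $Y$ by $\hat Y$ preserves both (3) and the mean. In all three rules, the queries are chosen independently of the answers. ∎

### A.4 Proof of Proposition 3

For $z\in U$, the variable $Z=|\Gamma|c_\omega(P_z)\hat Y$ costs $m+2$ gradients and satisfies
$$\mathbb E[Z\mid z]=P_z(H(z)),\qquad\|Z\|\le K\|v(z)\|^{1-N}.\tag{4}$$
We will sample $z$ so that its importance weight cancels this singularity.

**Step 1: a pilot point.** Let $\eta=1/(N+1)$. Draw $z_0$ uniformly from $U_0=\mathbb B(0,2R+(3R)^\eta)$, and write $\delta=\|z_0-z^*\|\le K$. Put $a_0=\Pi z_0$ and $h=\min\{1,\|v(z_0)\|\}$. Almost surely, $0<h\le2\delta$.

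Query $g_j=\nabla q(a_0+h(o_j-a_0))$ for $0\le j\le N$. All these points are within $K\delta$ of $a^*$. By (A2), the matrix with columns $(g_j-g_0)/(hr)$ is therefore within $K\delta$ of $\nabla^2q(a^*)$. The same holds for its Frobenius projection $\hat H$ onto the convex set $\{H\in\mathbb S^N:\mu I\preceq-H\preceq LI\}$.

For $0\le j<N$, let
$$a_{j+1}=\arg\max_{a\in\mathcal C}\ \langle\nabla q(a_j),a-a_j\rangle+\tfrac12(a-a_j)^\top\hat H(a-a_j),$$
and write $\epsilon_j=\|a_j-a^*\|$. Adding the variational inequalities for $a_{j+1}$ and $a^*$ gives
$$\mu\epsilon_{j+1}^2\le\big\langle\nabla q(a_j)-\nabla q(a^*)-\hat H(a_j-a^*),\,a_{j+1}-a^*\big\rangle\le K(\delta+\epsilon_j)\epsilon_j\epsilon_{j+1}.$$
Since $\epsilon_0\le\delta\le K$, induction gives $\epsilon_j\le K\delta^{j+1}$. Hence the pilot point $S=f(a_N)\in\mathbb B(0,R)$ satisfies
$$\|S-z^*\|\le K\|z_0-z^*\|^{N+1}.\tag{5}$$
This step uses $2N+2$ gradients, namely $g_0,\dots,g_N$ and those at $a_0,\dots,a_N$.

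**Step 2: reweighting.** Draw $z$ from the density $p(z\mid S)\propto\|z-S\|^{\eta-N}$ on $\mathbb B(S,3R)\supset U$. If $z\notin U$, return $0$. Otherwise put $t(z)=\|v(z)\|^\eta$, compute $Z$ with fresh randomness, and return $X=WZ$, where
$$W=\frac{|U_0|\,\mathbf 1\{\|z_0-z\|\le t(z)\}}{|\mathbb B(0,t(z))|\;p(z\mid S)}.$$

For $z\in U$ we have $\|v(z)\|\le3R$. If $W\ne0$, then
$$\|z_0-z^*\|\le t(z)+\kappa\|v(z)\|\le Kt(z).$$
By (5), it follows that $\|z-S\|\le\kappa\|v(z)\|+Kt(z)^{N+1}\le K\|v(z)\|$. Therefore
$$W\le K\|v(z)\|^{-N\eta}\|v(z)\|^{N-\eta}=K\|v(z)\|^{N-1},$$
and (4) gives $\|X\|\le K$.

Finally, $\mathbb B(z,t(z))\subset U_0$ for every $z\in U$. The density $p(z\mid S)$ cancels in the expectation, so Fubini's theorem and Lemma 1 give
$$\mathbb EX=\int_UP_z(H(z))\int_{U_0}\frac{\mathbf 1\{\|z_0-z\|\le t(z)\}}{|\mathbb B(0,t(z))|}\,dz_0\,dz=a^*.\qquad∎$$

## B Proofs of the Lower Bounds

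### B.1 Two Lemmas on the Cayley Operator

On $\mathbb S^n$, let $\partial_{ij}$ be the derivative in the direction $(e_ie_j^\top+e_je_i^\top)/2$, and let $\mathcal D=\det(\partial_{ij})$. We have $\mathcal De^{\operatorname{tr}(SM)}=\det(S)e^{\operatorname{tr}(SM)}$ for $S\in\mathbb S^n$, so $\mathcal D$ does not depend on the choice of orthonormal basis.

**Lemma 3.** *Let $2k<n$. Let $\phi$ and $\nu$ be integrable, compactly supported functions on $\mathbb S^n$ with $\nu=\mathcal D\phi$ as distributions. Suppose a randomized algorithm computes $X\in\mathbb R$ from $k$ adaptive products $x\mapsto Mx$, and that $\mathbb E_M|X|$ is bounded on the support of $\nu$. Then*
$$\int\mathbb E_M[X]\,\nu(M)\,dM=0.$$
*Consequently, if $\nu\neq0$, every continuous function $F$ satisfies*
$$\sup_{M\in\operatorname{supp}\nu}|\mathbb E_MX-F(M)|\ge\frac{|\int F\nu|}{\int|\nu|}.\tag{6}$$

**Proof.** We first make four reductions.

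- By truncation and dominated convergence, we may assume that $X$ is bounded.
- By Fubini's theorem, we may fix the random seed.
- Mollifications of $\nu$ converge to $\nu$ in $L^1$, so we may assume that $\phi$ is smooth.
- By Gram-Schmidt and padding, we may assume that the queries $x_1,\dots,x_k$ are orthonormal.

Let $M$ be standard Gaussian for the Frobenius inner product, with density $g$. Then $\int X\nu=\mathbb E[X\nu(M)/g(M)]$. The first $j$ answers reveal exactly the component of $M$ orthogonal to
$$\mathcal W_j=\{W\in\mathbb S^n:Wx_1=\dots=Wx_j=0\},$$
and the subspace $\mathcal W_j\subset\mathcal W_{j-1}$ is determined by the first $j-1$ answers. Orthogonal components of a standard Gaussian are independent. By induction, given the transcript, $M=\bar M+W$, where $\bar M\perp\mathcal W_k$ is known and $W$ is standard Gaussian on $\mathcal W_k$. The conditional expectation of $\nu(M)/g(M)$ is thus a multiple of
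$$\int_{\mathcal W_k}(\mathcal D\phi)(\bar M+W)\,dW.$$

Expand $\mathcal D$ in an orthonormal basis beginning with $x_1,\dots,x_k$. Since $n-k>k$, every permutation maps some index $i>k$ to an index $j>k$. So every term of $\mathcal D\phi$ is a derivative, along $\mathcal W_k$, of a smooth compactly supported function, and the integral vanishes. As $X$ is a function of the transcript, $\int X\nu=0$. Inequality (6) follows from $\int F\nu=\int(F-\mathbb E_MX)\nu$. ∎

**Lemma 4** (Symmetric Cayley identity; see Caracciolo et al., 2013). *Let $b_l(s)=\prod_{j=0}^{l-1}(s+j/2)$. For $A\succ0$ and index sets $I,J$ of size $l$,*
$$\det(\partial_{I,J})(\det A)^s=\pm\,b_l(s)\,(\det A)^{s-1}\det A_{I^c,J^c},$$
*where the sign depends only on $I,J$ and is $+$ when $I=J$.*

Take $l=n$ and differentiate at $s=0$. This gives $\mathcal D\log\det A=c_n/\det A$, where $c_n=(n-1)!/2^{n-1}$. Applying $\partial_{ij}$ then gives
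$$\mathcal D(A^{-1})=-c_n\,A^{-1}/\det A.\tag{7}$$
Both sides are rational, so (7) holds for all invertible complex symmetric $A$.

### B.2 Proofs of Proposition 4(i) and Corollary 2

Let $n=N+1$, so that $k\le N/2$ implies $2k<n$. Index the coordinates of $\mathbb R^n$ by $0,\dots,N$.

**The critics.** For $x\in\mathbb R^N$ with $\|x\|<1/2$, define the unit vector
$$w(x)=(w_0,\,x/w_0),\qquad w_0=\Big(\tfrac12+\tfrac12\sqrt{1-4\|x\|^2}\Big)^{1/2}.$$
With $\bar\mu=(\mu+L)/2$ and a small $\epsilon>0$, let
$$q_M(a)=-\frac{\bar\mu}{2\epsilon^2}\,w(\epsilon a)^\top Mw(\epsilon a).$$
A gradient query at $a$ is determined by $Mw(\epsilon a)$. A later product query at $a$ in direction $x$ needs only the additional product $Mw'(\epsilon a)x$. So $k$ critic queries can be simulated by $k$ products with $M$.

For $M_0=\operatorname{diag}(0,1,\dots,1)$, the function $w(x)^\top M_0w(x)$ is analytic and equals $\|x\|^2+O(\|x\|^4)$. Hence $q_{M_0}\to-\bar\mu\|a\|^2/2$ in $C^3(\mathcal C)$ as $\epsilon\to0$. The limit satisfies all the bounds in (A1)-(A2) strictly. We may therefore fix $\epsilon$ and an open neighborhood $\mathcal M$ of $M_0$ such that $q_M\in\mathcal F$ for all $M\in\mathcal M$.

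**Their greedy actions.** Shrink $\mathcal M$ so that the following hold on it:

- The least eigenvalue $\lambda$ of $M$ has $|\lambda|<1/4$, and the others, $\lambda_1,\dots,\lambda_N$, exceed $3/4$.
- The unit eigenvector $y$ for $\lambda$ has $y_0>1/\sqrt2$, and $y_0(y_1,\dots,y_N)/\epsilon\in\mathcal C$.

Then $w(y_0(y_1,\dots,y_N))=y$, and $y$ minimizes the quadratic form of $M$ over unit vectors. By the formula for the derivative of a simple eigenvalue,
$$a_1^*(q_M)=\frac{y_0y_1}\epsilon=\frac{\partial_{01}\lambda}\epsilon,\qquad q_M(a^*)=-\frac{\bar\mu\lambda}{2\epsilon^2}.\tag{8}$$

**Applying $\mathcal D$.** We have
$$\lambda=\frac1{2\pi i}\oint_{|t|=1/2}t\operatorname{tr}(tI-M)^{-1}\,dt.$$
By (7), $\mathcal D\operatorname{tr}(tI-M)^{-1}=c_n\frac d{dt}\big[1/\det(M-tI)\big]$. Integration by parts and the residue theorem give
$$\mathcal D\lambda=\frac{c_n}{\prod_{j=1}^N(\lambda_j-\lambda)}.\tag{9}$$
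Along the line $M_0+\tau(e_0e_1^\top+e_1e_0^\top)$, the denominator equals
$$\sqrt{1+4\tau^2}\,\Big(\tfrac12+\tfrac12\sqrt{1+4\tau^2}\Big)^{N-1},$$
which is strictly increasing for $\tau>0$. So $\mathcal Da_1^*=\epsilon^{-1}\partial_{01}\mathcal D\lambda$ does not vanish identically on $\mathcal M$.

Choose $\phi\in C_c^\infty(\mathcal M)$ with $\int\phi\,\mathcal Da_1^*\ne0$, and put $\nu=\mathcal D\phi$. Then $\int a_1^*\nu\ne0$. Applying (6) to the first coordinate of the output proves Proposition 4(i), with a constant $\delta$ that does not depend on the rule. By (8)-(9), the same argument applies to the greedy value.

For Corollary 2, note that $\int\nu=0$. The positive and negative parts of $\nu$ therefore have equal mass, and we normalize them to probability densities. Their means of $a_1^*$ differ. Lemma 3, applied to the indicator of any set of transcripts, shows that their transcript laws agree. ∎

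### B.3 Proof of Proposition 4(ii)

Let $n=2k+1\le N$ and $\Omega=\{M\in\mathbb S^n:-I\prec M\prec I\}$. Put $\zeta=\frac{\kappa+1}{\kappa-1}=\frac12(\rho+\rho^{-1})$. For $M\in\overline\Omega$, define
$$q_M(a)=\mu r\,a_1-\tfrac12a^\top Aa,\qquad A=\tfrac{L-\mu}2(\zeta I+M)\oplus\mu I_{N-n}.$$
Then $\mu I\preceq A\preceq LI$, and the unconstrained maximizer $\mu rA^{-1}e_1$ lies in $\mathbb B(0,r)$. It follows that $q_M\in\mathcal F$ and $\nabla q_M(a^*)=0$. Each query is simulated by one product with $M$. Moreover, using (7) for the second statement,
$$a_1^*\ge r/\kappa,\qquad\mathcal Da_1^*=-c_n\,a_1^*/\det(\zeta I+M).\tag{10}$$

**Step 1: integration by parts.** Let $\phi(M)=\det(I-M^2)$, and let $\nu$ be the polynomial $\mathcal D\phi$. We claim that for every $u$ that is smooth near $\overline\Omega$,
$$\int_\Omega u\,\nu=(-1)^n\int_\Omega\phi\,\mathcal Du.\tag{11}$$
Expanding the determinant of a sum gives the Leibniz rule
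$$\mathcal D(u_1u_2)=\sum_{|I|=|J|}\pm\big(\det(\partial_{I,J})u_1\big)\big(\det(\partial_{I^c,J^c})u_2\big).$$
Apply this rule and Lemma 4 to $\phi^s=\det(I+M)^s\det(I-M)^s$. On $\Omega$ we obtain $\mathcal D\phi^s=\phi^{s-1}\nu_s$, where $\nu_s$ is a polynomial in $(s,M)$ and $\nu_1=\nu$.

For real $s>n$, the function $\phi^s\mathbf 1_\Omega$ is $C^n$, because $\phi$ vanishes on $\partial\Omega$. Hence
$$\int_\Omega u\,\phi^{s-1}\nu_s=(-1)^n\int_\Omega\phi^s\,\mathcal Du.$$
Since $0<\phi\le1$ on $\Omega$, both sides are holomorphic for $\operatorname{Re}s>1$ and continuous as $s\downarrow1$. This proves (11). In particular, Lemma 3 applies to $\phi\mathbf 1_\Omega$ and $\nu\mathbf 1_\Omega$.

**Step 2: reduction to two averages.** Write $\langle\cdot\rangle$ for the uniform average over $\Omega$, and put
$$p_n(\zeta)=\langle\phi\det(\zeta I+M)\rangle/\langle\phi\rangle.$$
By (10), (11) and Jensen's inequality,
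$$|\langle a_1^*\nu\rangle|\ge\frac r\kappa\,c_n\Big\langle\frac{\phi}{\det(\zeta I+M)}\Big\rangle\ge\frac r\kappa\cdot\frac{c_n\langle\phi\rangle}{p_n(\zeta)}.$$
The polynomial $\phi$ has degree $2n$ and leading part $(-1)^n(\det M)^2$. So Lemma 4 gives $\mathcal D\nu=(-1)^nb_n(1)b_n(2)$. Taking $u=\nu$ in (11),
$$\langle|\nu|\rangle^2\le\langle\nu^2\rangle=b_n(1)b_n(2)\langle\phi\rangle.$$
By (6), the bias is at least
$$\frac r\kappa\cdot\frac1{p_n(\zeta)}\left(\frac{c_n^2\langle\phi\rangle}{b_n(1)b_n(2)}\right)^{1/2}.\tag{12}$$

**Step 3: the average of $\phi$.** The multivariate beta integral (Muirhead, 1982) states that, for $t>(n-1)/2$,
$$\int_{0\prec V\prec I}\big(\det V\det(I-V)\big)^{t-\frac{n+1}2}dV=\frac{\Gamma_n(t)^2}{\Gamma_n(2t)},\qquad\Gamma_n(t)=\pi^{\frac{n(n-1)}4}\prod_{j=0}^{n-1}\Gamma\big(t-\tfrac j2\big).$$
Substitute $M=2V-I$, and divide the case $t=(n+3)/2$ by the case $t=(n+1)/2$. Using $\binom{2j}j\le4^j/\sqrt{\pi j}$, we get
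$$\langle\phi\rangle=\frac{4^n(n+3)(n+4)}{\binom{2n+2}{n+1}\binom{2n+4}{n+2}}\ge\frac{\pi(n+1)(n+3)(n+4)}{64\cdot4^n}.$$
Also $b_n(1)=(n+1)!/2^n$ and $b_n(2)=(n+3)!/(6\cdot2^n)$. Therefore
$$\frac{c_n^2\langle\phi\rangle}{b_n(1)b_n(2)}=\frac{24\,\langle\phi\rangle}{n^2(n+1)^2(n+2)(n+3)}\ge\frac{4^{-n}}{(n+1)^3}.\tag{13}$$

**Step 4: the average characteristic polynomial.** Under the density proportional to $\phi$ on $\Omega$, the eigenvalues of $-M$ have density proportional to $\prod_i(1-t_i^2)\prod_{i<j}|t_i-t_j|$ on $[-1,1]^n$. By Aomoto (1987), the mean of $\prod_i(\zeta-t_i)$ under this density is the monic Jacobi polynomial of degree $n$ with parameters $(3,3)$. So $p_n$ is the monic multiple of the Gegenbauer polynomial $C_n^{(7/2)}$.

Let $g_j=(7/2)_j/j!$, where $(\cdot)_j$ is the rising factorial. The sequence $g_j$ is increasing. The generating function $(1-2\zeta t+t^2)^{-7/2}$ shows that $C_n^{(7/2)}$ has leading coefficient $2^ng_n$ and that
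$$C_n^{(7/2)}(\zeta)=\sum_{j=0}^ng_jg_{n-j}\rho^{2j-n}.$$
Consequently,
$$p_n(\zeta)\le(2\rho)^{-n}\sum_{j=0}^ng_j=(2\rho)^{-n}\prod_{j=1}^n\Big(1+\frac7{2j}\Big)\le(2\rho)^{-n}(n+1)^{7/2}.\tag{14}$$

Substituting (13) and (14) into (12) bounds the bias below by $(r/\kappa)\rho^n(n+1)^{-5}$. Since $n=2k+1$, this is the claim. ∎
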